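\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pfull}{P_{\textup{full}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Double Validity and Double Sharpness\\ under the Marginal Sensitivity Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimators that Dorn, Guo and Kallus proposed for the sharp bounds on the average treatment effect under bounded unmeasured confounding. Their main theorem says that, if either of two nuisance functions is learned consistently, the estimated bounds are asymptotically \emph{valid}, and that they are \emph{sharp} if a quantile regression is consistent too. We prove this directly from the definition of the sensitivity model, citing no identification result. Validity follows from a one-line identity for swapping the treatment label. Sharpness follows from one explicit worst case, in which the confounder is the treatment itself, flipped with a fixed probability. Second moments suffice. The same calculation gives short proofs of the accompanying theorems on efficiency and on Wald confidence bounds.
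\end{abstract}

\section{Introduction}

An observational study cannot rule out unmeasured confounding, but it can report the treatment effects that remain possible if the confounding is limited. Estimating that range requires several auxiliary regressions, and one would like errors in them to widen the range rather than shrink it.

\citet{DGK}, hereafter DGK, achieve this under the \emph{marginal sensitivity model} (MSM) of \citet{tan2006}. Their Doubly-Valid/Doubly-Sharp (DVDS) estimators of the bounds on the average treatment effect (ATE) use a propensity score, a quantile regression and a transformed-outcome regression. By their main theorem, consistency of the first or the third gives valid bounds, which become sharp when the second is also consistent.

The proofs of this theorem known to us start from the sharp identification theory of \citet[Section 3]{DG}. That theory characterizes the propensity scores compatible with the data and optimizes over them with a generalized Neyman--Pearson lemma. It then needs a further construction to show that one confounder can be worst for both treatment arms. DGK derive a weighting formula and a regression formula from it, and analyze the estimator once with each. \citet{tan2024} shortens this second stage by viewing the estimator as doubly robust for a relaxed bound, while building on the same identification theory.

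This paper replaces the whole chain with two elementary steps, each of which handles both arms at once.
\begin{enumerate}
\item \textbf{Swapping the treatment label}:\quad Replacing $Z$ by $1-Z$ inside an expectation has the same effect as weighting by the conditional odds. Applied with and without the hidden confounder, this identity shows that any guess of the quantile gives an upper bound on the ATE. It also computes the bias of the estimator. Double validity follows without any formula for the sharp bound.
\item \textbf{A binary worst case}:\quad Let the confounder be a noisy copy of the treatment, and let it decide which tail each potential outcome is drawn from. The only inequality in the first step is then an equality at the true quantile. Double sharpness follows. No optimization problem is solved, no two worst cases are glued together, and atoms need no special treatment.
\end{enumerate}
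The complete proof of the main theorem occupies Appendices \ref{app:prep}--\ref{app:main}. We then deduce the other three theorems of DGK from it. Efficiency takes one argument for continuous and binary outcomes, with no derivative of a quantile. Valid inference needs neither the bootstrap coupling nor the oracle estimator of the original proof.

The theorems belong to DGK, and several ingredients are also borrowed. Our pointwise inequality is their sign-matching argument, a form of the duality in \citet{RU}. The product form of the bias is the familiar one for augmented inverse propensity weighting \citep{RRZ}, and its use with a relaxed bound follows \citet[Proposition 3]{tan2024}. Obtaining one-sided coverage by centering at a conservative dual value follows \citet{JRZ} and \citet[Theorem 3.4]{JLS}; \citet{OT} use it in an instrumental-variable version of the MSM. Our noisy copy is the randomized response of \citet{warner}, and was suggested by its extremal role in differential privacy \citep{KOV}. \citet{pena} uses a binary near-copy of the treatment to prove sharpness in a different sensitivity model. What we have not seen elsewhere is the two-arm argument of Sections \ref{sec:id} and \ref{sec:est}, with its explicit extremal law. This is where we save work over the best combination of the arguments just cited.

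Section \ref{sec:setup} recalls the model and Section \ref{sec:id} identifies the bounds. Section \ref{sec:est} rewrites the estimators, Sections \ref{sec:point} and \ref{sec:inf} state the guarantees for estimation and inference, and Section \ref{sec:disc} closes with some remarks. The appendix contains the proofs.

\section{Sensitivity assumption and problem statement}\label{sec:setup}

The data are $n$ independent draws of $(X,Y,Z)\sim P$, with covariates $X\in\mathbb{R}^d$, treatment $Z\in\{0,1\}$ and outcome $Y=Y(Z)\in\mathbb{R}$. Write $e(x)=P(Z=1\mid X=x)$ and $\mu(x,z)=\E[Y\mid X=x,Z=z]$. Fix $\Lambda\ge1$ and put $\tau=\Lambda/(\Lambda+1)$. The following condition is in force throughout.

\begin{condition}[Primitives]\label{c:prim}
$\E[Y^2]<\infty$, and $\epsilon<e(X)<1-\epsilon$ almost surely for some $\epsilon>0$.
\end{condition}

\begin{definition}[Marginal sensitivity model]\label{d:msm}
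A law $\Pfull$ of $(X,Y(0),Y(1),Z,U)$, where $U$ is a vector of any finite dimension, belongs to the MSM if
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $(Y(0),Y(1))$ is independent of $Z$ given $(X,U)$;
\item the odds of $Z=1$ given $(X,U)$, divided by the odds of $Z=1$ given $X$, lie in $[\Lambda^{-1},\Lambda]$ almost surely;
\item $(X,Y(Z),Z)$ has law $P$.
\end{enumerate}
\end{definition}

The sharp bounds $\psi^-$ and $\psi^+$ are the infimum and supremum of $\E_{\Pfull}[Y(1)-Y(0)]$ over this model.

\bigskip
\noindent\textbf{Notations}. We write $\|\cdot\|$ for the $L^2(P)$ norm and $Pf=\int f\,\mathrm{d}P$. Norms and expectations hold fitted functions fixed. A function of $(x,z)$ written without arguments is evaluated at $(X,Z)$. The letter $C$ denotes a finite constant that may change between uses. Define the signed outcomes and the odds against the treatment received by
\[
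S(z)=(2z-1)Y(z),\qquad S=S(Z),\qquad w(x,z)=\frac{P(Z=1-z\mid X=x)}{P(Z=z\mid X=x)}\le\frac1\epsilon .
\]
The treatment effect is then an observed term plus a missing one: $Y(1)-Y(0)=S+S(1-Z)$.

\section{Partial identification}\label{sec:id}

For real $s,t$ and a square-integrable function $q(x,z)$, define
\begin{gather}
T(s,t)=t+\Lambda^{\sign(s-t)}(s-t)=\max_{\Lambda^{-1}\le\lambda\le\Lambda}\{t+\lambda(s-t)\},\label{e:T}\\
\varrho_q=\E[T(S,q)\mid X,Z],\qquad \Psi(q)=\E[S+w\,T(S,q)]=\E[S+w\varrho_q].\notag
\end{gather}
Let $Q(x,z)$ be any measurable conditional $\tau$-quantile of $S$, meaning that
\begin{equation}\label{e:Q}
P(S<Q\mid X,Z)\le\tau\le P(S\le Q\mid X,Z),
\end{equation}
and put $\rho=\varrho_Q$. The following result is equivalent to the formulas of \citet[Theorems 1 and 2]{DG}, in the minimization form given by DGK and \citet{tan2024}. We prove it from scratch.

\begin{proposition}\label{p:id}
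For every square-integrable $q$ we have $\psi^+\le\Psi(q)$. Moreover, $\psi^+=\Psi(Q)$, and this value is attained by a law in which $U$ is binary.
\end{proposition}

The extremal law explains the level $\tau$. A bit $U$ that agrees with $Z$ with probability $\tau$ multiplies or divides the treatment odds by exactly $\tau/(1-\tau)=\Lambda$. Units with $U\ne Z$ get the larger weight when the missing outcomes are imputed. They make up a fraction $1-\tau$ of each arm, so we give them the top fraction $1-\tau$ of the signed outcomes.

\section{The doubly-valid/doubly-sharp estimators}\label{sec:est}

We first recall the estimators. Let $Q_+(x,z)$ and $Q_-(x,z)$ be the smallest conditional $\tau$- and $(1-\tau)$-quantiles of $Y$. Put
\[
T_\pm(y,t)=t+\Lambda^{\pm\sign(y-t)}(y-t),\qquad
\varrho_\pm(\cdot\,;\hat Q_\pm)=\E[T_\pm(Y,\hat Q_\pm)\mid X,Z],\qquad
\rho_\pm=\varrho_\pm(\cdot\,;Q_\pm).
\]
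DGK also write $T_\pm(y,t)$ as $\Lambda^{-1}y+(1-\Lambda^{-1})(t+\{y-t\}_\pm/(1-\tau))$, where $\{u\}_+=\max(u,0)$ and $\{u\}_-=\min(u,0)$. Given estimates $(\hat e,\hat Q_\pm,\hat\rho_\pm)$, let $\hat w$ be $w$ computed from $\hat e$. The scores for arm $a\in\{0,1\}$ and for the ATE are
\[
\hat\phi_a^\pm=\I\{Z=a\}\big[Y+\hat w\{T_\pm(Y,\hat Q_\pm)-\hat\rho_\pm\}\big]+\I\{Z\ne a\}\hat\rho_\pm(X,a),
\qquad \hat\phi^\pm=\hat\phi_1^\pm-\hat\phi_0^\mp .
\]
We write $\phi^\pm$ for the ATE scores at the true nuisances. For binary $Y$, the estimates $\hat Q_\pm,\hat\rho_\pm$ may be obtained by substituting an estimate $\hat\mu$ into
\begin{equation}\label{e:bin}
\begin{aligned}
Q_+&=\I\{\mu>1-\tau\},&\qquad \rho_+&=\min\{\Lambda\mu,\ 1+(\mu-1)/\Lambda\},\\
Q_-&=\I\{\mu>\tau\},& \rho_-&=\max\{\mu/\Lambda,\ 1+\Lambda(\mu-1)\}.
\end{aligned}
\end{equation}

The sample is divided, independently of the data, into a fixed number of folds $\F_1,\dots,\F_K$ with $\pi_k=|\F_k|/n\to1/K$. Each observation is scored with nuisances fitted outside its own fold. The DVDS estimator $\hat\psi^\pm$ is the mean of the $n$ values of $\hat\phi^\pm$, and $\hat\sigma^2_\pm$ is their sample variance divided by $n$.

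Signed outcomes merge the two arms. Set
\[
(\hat q,\hat r)(x,1)=(\hat Q_+,\hat\rho_+)(x,1),\qquad (\hat q,\hat r)(x,0)=-(\hat Q_-,\hat\rho_-)(x,0).
\]
Since $T_+=T$ and $T_-(y,t)=-T(-y,-t)$, checking $Z=1$ and $Z=0$ gives
\begin{equation}\label{e:score}
\hat\phi^+=\phi(\hat w,\hat q,\hat r),\qquad\text{where}\quad \phi(w',q,r)=S+r(X,1-Z)+w'\{T(S,q)-r\}.
\end{equation}
The same signing turns $Q_\pm$ into a function $Q$ satisfying \eqref{e:Q}, turns $\rho_\pm$ into $\rho$, and turns $\varrho_\pm(\cdot\,;\hat Q_\pm)$ into $\varrho_{\hat q}$. Every norm condition imposed below on $(\hat Q_\pm,\hat\rho_\pm)$ therefore passes to $(\hat q,\hat r)$. Replacing $(Y,\hat Q_\pm,\hat\rho_\pm)$ by $(-Y,-\hat Q_\mp,-\hat\rho_\mp)$ turns $(\psi^+,\hat\phi^+)$ into $(-\psi^-,-\hat\phi^-)$, so the proofs need only treat the upper bound.

\begin{proposition}\label{p:bias}
For bounded $w'(x,z)$ and square-integrable $q(x,z)$ and $r(x,z)$,
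\[
P\phi(w',q,r)=\Psi(q)+\E[(w'-w)(\varrho_q-r)].
\]
\end{proposition}

Let $\P_k$ be the empirical mean over fold $k$, and let a subscript $k$ mark quantities computed from the nuisances used in that fold. Propositions \ref{p:id} and \ref{p:bias} give the exact decomposition
\begin{equation}\label{e:master}
\begin{gathered}
\hat\psi^+-\psi^+=\sum_{k=1}^K\pi_k\big\{(\P_k-P)\phi(\hat w_k,\hat q_k,\hat r_k)+B_k+R_k\big\},\\
B=\Psi(\hat q)-\psi^+\ge0,\qquad R=\E[(\hat w-w)(\varrho_{\hat q}-\hat r)].
\end{gathered}
\end{equation}
The three terms are sampling noise, a bias in the safe direction, and a product of two errors.

\section{Theory for estimation of bounds}\label{sec:point}

Our conditions and theorems are numbered as in DGK. They state Conditions \ref{c:prim} and \ref{c:nuis} with a moment of order strictly above two, so our hypotheses are slightly weaker. Hypotheses on fitted functions apply to every fold, and consistency means that the $L^2(P)$ error is $o_P(1)$.

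\subsection{Sharpness and validity}

\begin{condition}[Nuisance estimators]\label{c:nuis}
The norms $\|\hat Q_\pm\|$ and $\|\hat\rho_\pm\|$ are $O_P(1)$. With probability tending to one, $\epsilon\le\hat e(x)\le1-\epsilon$ for all $x$.
\end{condition}

\begin{theorem}[Double validity and double sharpness]\label{t:main}
Under Conditions \ref{c:prim} and \ref{c:nuis}, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Suppose $\|\hat Q_\pm-Q_\pm\|=o_P(1)$. If $\|\hat e-e\|=o_P(1)$ or $\|\hat\rho_\pm-\rho_\pm\|=o_P(1)$, then $\hat\psi^\pm=\psi^\pm+o_P(1)$.
\item If $\|\hat e-e\|=o_P(1)$ or $\|\hat\rho_\pm-\varrho_\pm(\cdot\,;\hat Q_\pm)\|=o_P(1)$, then $\hat\psi^+\ge\psi^+-o_P(1)$ and $\hat\psi^-\le\psi^-+o_P(1)$, whether or not $\hat Q_\pm$ converges.
\end{enumerate}
\end{theorem}

In terms of \eqref{e:master}, either hypothesis in (ii) removes $R$, and quantile consistency removes $B$. For binary outcomes, consistency of $\hat\mu$ removes both.

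\begin{corollary}\label{c:bin}
Let $Y$ be binary, use \eqref{e:bin}, and assume Conditions \ref{c:prim} and \ref{c:nuis}. The conclusion of Theorem \ref{t:main}(i) holds if $\hat\mu$ is consistent. The conclusion of Theorem \ref{t:main}(ii) holds if $\hat\mu$ or $\hat e$ is consistent.
\end{corollary}

\subsection{Efficiency}

\begin{condition}[Densities]\label{c:dens}
One of two cases holds.
\begin{enumerate}[itemsep=0pt]
\item \emph{Continuous case}. Given $(X,Z)$, the outcome has a density that is bounded by a constant $M$ and positive in the interior of its support.
\item \emph{Binary case}. $Y$ is binary, \eqref{e:bin} is used, and $\mu(X,Z)$ has a density bounded by $M$.
\end{enumerate}
\end{condition}

The proofs in DGK treat the continuous case as making quantiles unique, that is, they take the support to be an interval. We read it in the same way. Uniqueness is used only for the two optimality claims, namely the efficiency bound in Theorem \ref{t:eff} and the power statement in Theorem \ref{t:sharp}.

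\begin{theorem}[Semiparametric efficiency]\label{t:eff}
Assume Conditions \ref{c:prim}--\ref{c:dens}. Let all nuisance estimates be consistent, with these rates:
\begin{enumerate}[itemsep=0pt]
\item \emph{Continuous case}. $\|\hat Q_\pm-Q_\pm\|=o_P(n^{-1/4})$ and $\|\hat e-e\|\,\|\hat\rho_\pm-\rho_\pm\|=o_P(n^{-1/2})$.
\item \emph{Binary case}. $\|\hat\mu-\mu\|_\infty=o_P(n^{-1/4})$ and $\|\hat e-e\|\,\|\hat\mu-\mu\|=o_P(n^{-1/2})$.
\end{enumerate}
Then, writing $\P_n$ for the full-sample mean,
\[
\sqrt n\binom{\hat\psi^--\psi^-}{\hat\psi^+-\psi^+}=\sqrt n\,\P_n\binom{\phi^--\psi^-}{\phi^+-\psi^+}+o_P(1)\rightsquigarrow N(0,\Sigma),
\]
and $\Sigma$ is the efficiency bound in the nonparametric model for $P$.
\end{theorem}

\section{Theory for inference on bounds}\label{sec:inf}

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, for any $\alpha\in(0,1)$. We state the results for upper confidence bounds; lower bounds are symmetric.

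\begin{theorem}[Sharp inference]\label{t:sharp}
Under the hypotheses of Theorem \ref{t:eff},
$\P(\psi^+\le\hat\psi^++z_{1-\alpha}\hat\sigma_+)\to1-\alpha$.
The test of $\psi^+\le0$ with rejection region $\{\hat\psi^+>z_{1-\alpha}\hat\sigma_+\}$ attains the local asymptotic power envelope for level-$\alpha$ tests.
\end{theorem}

For coverage alone, the size of $B$ does not matter, because its sign is known.

\begin{theorem}[Valid inference]\label{t:valid}
Assume Conditions \ref{c:prim}--\ref{c:dens} and the following.
\begin{enumerate}[itemsep=0pt]
\item \emph{Continuous case}. The errors $\|\hat e-e\|$ and $\|\hat\rho_\pm-\varrho_\pm(\cdot\,;\hat Q_\pm)\|$ are $o_P(1)$ and their product is $o_P(n^{-1/2})$. Also $\|\hat Q_\pm-\bar Q_\pm\|=o_P(1)$ for some fixed functions $\bar Q_\pm$.
\item \emph{Binary case}. The errors $\|\hat e-e\|$ and $\|\hat\mu-\mu\|$ are $o_P(1)$ and their product is $o_P(n^{-1/2})$.
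\end{enumerate}
Then, whether or not $\hat\psi^+$ is consistent or asymptotically normal,
\[
\liminf_{n\to\infty}\P(\psi^+\le\hat\psi^++z_{1-\alpha}\hat\sigma_+)\ge1-\alpha .
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof separates what the two properties require. Validity uses only the range of the hidden odds ratio and never uses the meaning of a quantile. Sharpness uses one member of the model. Since that member has a binary confounder, an analyst who believes that only one binary variable was omitted obtains the same bounds.

The counterfactual-mean version of Theorem \ref{t:main} needs no new argument. Multiplying $S(z)$, $q(x,z)$ and $r(x,z)$ by $\I\{z=a\}$ changes the target to $\E[S(a)]$, and the same extremal law still gives equality.

\appendix
\section{Proofs}

\subsection{Preparation}\label{app:prep}

\begin{lemma}[Swapping the treatment label]\label{l:swap}
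Let $A$ be a random vector with $p(z\mid A)=\P(Z=z\mid A)\in(0,1)$ almost surely. If $f\ge0$, or if either side converges absolutely, then
\[
\E[f(A,1-Z)]=\E\left[\frac{p(1-Z\mid A)}{p(Z\mid A)}f(A,Z)\right].
\]
In particular, $\E[f(X,1-Z)]=\E[wf]$.
\end{lemma}

\begin{proof}
Both sides equal $\E\sum_z p(1-z\mid A)f(A,z)$.
\end{proof}

We also record two bounds. The map $t\mapsto T(s,t)$ is continuous with slopes $1-\Lambda$ and $1-\Lambda^{-1}$, and $T(s,s)=s$. It is therefore $\Lambda$-Lipschitz, and Jensen's inequality gives
\begin{equation}\label{e:lip}
\|\varrho_q-\varrho_{q'}\|\le\|T(S,q)-T(S,q')\|\le\Lambda\|q-q'\|,\qquad
\|\varrho_q\|\le\|T(S,q)\|\le\|S\|+\Lambda\|q-S\|.
\end{equation}
By \eqref{e:Q}, each of the events $S\ge Q$ and $S\le Q$ has conditional probability at least $1-\tau$. Hence $Q$ is square-integrable:
\begin{equation}\label{e:Qbound}
(1-\tau)Q^2\le\E[S^2\mid X,Z].
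\end{equation}

\subsection{Proof of Proposition \ref{p:id}}

\begin{proof}
\textbf{The bound}. Take any law in the MSM and let $A=(X,U,S(0),S(1))$. By (a), $p(z\mid A)=p(z\mid X,U)$. By (b), the weight in Lemma \ref{l:swap} is then $\lambda w$ for a random variable $\lambda\in[\Lambda^{-1},\Lambda]$. The lemma gives
\[
\E[S(1-Z)]=\E[\lambda wS],\qquad \E[wq]=\E[q(X,1-Z)]=\E[\lambda wq].
\]
All terms converge absolutely because $\lambda w$ is bounded. By \eqref{e:T},
\begin{equation}\label{e:weak}
\E[Y(1)-Y(0)]=\E\big[S+w\{q+\lambda(S-q)\}\big]\le\E[S+w\,T(S,q)]=\Psi(q).
\end{equation}

\noindent\textbf{Equality}. Draw $(X,Z)$ as under $P$. Independently of them, toss a coin to set $U=Z$ with probability $\tau$ and $U=1-Z$ otherwise. Let $V$ be uniform on $(0,1)$ and independent of $(X,Z,U)$. With $G(v\mid x,z)=\inf\{s:P(S\le s\mid X=x,Z=z)\ge v\}$, define the potential outcomes by
\[
S(z)=G(V_z\mid X,z),\qquad
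V_z=\begin{cases}\tau V&\text{if }U=z,\\ \tau+(1-\tau)V&\text{if }U\ne z.\end{cases}
\]
This law satisfies the three parts of Definition \ref{d:msm}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The potential outcomes are functions of $(X,U,V)$, and $V$ is independent of $(X,Z,U)$.
\item By Bayes' rule, $\lambda=(1-\tau)/\tau=\Lambda^{-1}$ when $U=Z$, and $\lambda=\Lambda$ when $U\ne Z$.
\item Given $(X,Z)$, the variable $V_Z$ is uniform on $(0,\tau)$ with probability $\tau$ and uniform on $(\tau,1)$ otherwise. It is thus uniform on $(0,1)$, so $S=G(V_Z\mid X,Z)$ has the observed conditional law.
\end{enumerate}
By \eqref{e:Q}, $G(v\mid X,Z)$ is at most $Q$ for $v<\tau$ and at least $Q$ for $v>\tau$. So either $U=Z$, $\lambda=\Lambda^{-1}$ and $S\le Q$, or $U\ne Z$, $\lambda=\Lambda$ and $S\ge Q$. In both cases $Q+\lambda(S-Q)=T(S,Q)$, and \eqref{e:weak} is an equality at $q=Q$.
\end{proof}

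\subsection{Proof of Proposition \ref{p:bias}}

\begin{proof}
Apply Lemma \ref{l:swap} to the second term of \eqref{e:score}, and condition on $(X,Z)$ in the third:
\[
P\phi(w',q,r)=\E[S+wr+w'(\varrho_q-r)]=\E[S+w\varrho_q]+\E[(w'-w)(\varrho_q-r)].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{app:main}

Here and below we clip $\hat e$ to $[\epsilon,1-\epsilon]$, which changes nothing with probability tending to one. Then $0<\hat w\le1/\epsilon$ and $|\hat w-w|\le|\hat e-e|/\epsilon^2$. We usually omit the fold index.

\begin{proof}
By Condition \ref{c:nuis}, \eqref{e:lip} and the identity $\|\hat r(X,1-Z)\|^2=\E[w\hat r^2]$, the norms of $\hat\phi^+$ and $\varrho_{\hat q}-\hat r$ are $O_P(1)$. The three terms of \eqref{e:master} satisfy
\begin{equation}\label{e:three}
(\P_k-P)\hat\phi^+=O_P(n^{-1/2}),\qquad
0\le B=\E[w(\varrho_{\hat q}-\rho)]\le\frac{\|\varrho_{\hat q}-\rho\|}{\epsilon},\qquad
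|R|\le\frac{\|\hat e-e\|\,\|\varrho_{\hat q}-\hat r\|}{\epsilon^2}.
\end{equation}
The first is Chebyshev's inequality given the data outside $\F_k$, the second is Proposition \ref{p:id}, and the third is Cauchy--Schwarz.

In (ii), one factor in the bound on $R$ is $o_P(1)$ and the other is $O_P(1)$. Hence $\hat\psi^+-\psi^+=\sum_k\pi_kB_k+o_P(1)\ge-o_P(1)$.

In (i), \eqref{e:lip} gives $\|\varrho_{\hat q}-\rho\|=o_P(1)$. So $B=o_P(1)$, and by the triangle inequality one factor in the bound on $R$ is again $o_P(1)$.
\end{proof}

\subsection{Proof of Corollary \ref{c:bin}}

\begin{proof}
On $y\in\{0,1\}$ we have $T_\pm(y,0)=\Lambda^{\pm1}y$ and $T_\pm(y,1)=1+\Lambda^{\mp1}(y-1)$. These are the two affine functions in the formula \eqref{e:bin} for $\rho_\pm$, and $\hat Q_\pm$ selects one that is active at $\hat\mu$. Thus $\hat\rho_\pm$ and $\varrho_\pm(\cdot\,;\hat Q_\pm)$ are the values at $\hat\mu$ and $\mu$ of one affine function with slope $\Lambda$ or $\Lambda^{-1}$. The formula for $\rho_\pm$ is also $\Lambda$-Lipschitz in $\mu$. Therefore
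\begin{equation}\label{e:binerr}
|\hat r-\varrho_{\hat q}|\le\Lambda|\hat\mu-\mu|,\qquad |\hat r-\rho|\le\Lambda|\hat\mu-\mu|.
\end{equation}
If $\hat\mu$ is consistent, \eqref{e:three} now shows that $B$ and $R$ are $o_P(1)$. If $\hat e$ is consistent, Theorem \ref{t:main}(ii) applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:eff}}

The remaining theorems share the following refinement of the noise term in \eqref{e:master}.

\begin{lemma}\label{l:lin}
Assume the hypotheses of Theorem \ref{t:eff} or of Theorem \ref{t:valid}. Then $\|\hat q-\bar q\|=o_P(1)$ for a fixed square-integrable $\bar q$, which equals $Q$ in the setting of Theorem \ref{t:eff}. With $\bar\phi=\phi(w,\bar q,\varrho_{\bar q})$ and $v=\Var(\bar\phi)$, we have $v>0$, $n\hat\sigma_+^2=v+o_P(1)$, and
\[
\hat\psi^+-\psi^+=(\P_n-P)\bar\phi+\sum_k\pi_k(B_k+R_k)+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
In the continuous case, convergence of $\hat q$ is assumed, and the limit is square-integrable by Condition \ref{c:nuis}. In the binary case, $\hat q\ne Q$ requires $\mu$ to lie within $|\hat\mu-\mu|$ of $\tau$ or $1-\tau$. So $\|\hat q-Q\|^2\le4M\delta+\|\hat\mu-\mu\|^2/\delta^2$ for every $\delta>0$, and we may take $\bar q=Q$. In all cases, the hypotheses together with \eqref{e:lip} and \eqref{e:binerr} give $\|\hat r-\varrho_{\bar q}\|=o_P(1)$.

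Let $\xi=T(S,\bar q)-\varrho_{\bar q}$, a fixed square-integrable variable. By \eqref{e:score},
\[
\|\hat\phi^+-\bar\phi\|\le C\|\hat q-\bar q\|+C\|\hat r-\varrho_{\bar q}\|+\|(\hat w-w)\xi\|.
\]
For every $b>0$ the last term is at most $b\|\hat w-w\|+\|\xi\I\{|\xi|>b\}\|/\epsilon$. Hence $\|\hat\phi^+-\bar\phi\|=o_P(1)$. Given the data outside $\F_k$, the inequalities of Chebyshev and Markov yield
\[
(\P_k-P)(\hat\phi^+-\bar\phi)=o_P(n^{-1/2}),\qquad \P_k(\hat\phi^+-\bar\phi)^2=o_P(1).
\]
The first relation and \eqref{e:master} give the expansion. By the second and the triangle inequality, the sample standard deviations of the fitted scores and of $\bar\phi$ differ by $o_P(1)$, so $n\hat\sigma_+^2=v+o_P(1)$. Finally, given $(X,Z)$, the score $\bar\phi$ is strictly increasing in $S$, and $S$ is nondegenerate by Condition \ref{c:dens}. So $v>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eff}]
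\textbf{Asymptotic linearity}. Here $\bar\phi=\phi^+$, and $P\phi^+=\psi^+$ by Propositions \ref{p:id} and \ref{p:bias}. Regroup the bias as
\[
B+R=\E[\hat w(\varrho_{\hat q}-\rho)]+\E[(\hat w-w)(\rho-\hat r)].
\]
The second term is $o_P(n^{-1/2})$ by the product rate, using \eqref{e:binerr} in the binary case. We check that $\E|\varrho_{\hat q}-\rho|=o_P(n^{-1/2})$ too.

In the continuous case, $t\mapsto\E[T(S,t)\mid X,Z]$ has derivative $(\Lambda-\Lambda^{-1})\{P(S\le t\mid X,Z)-\tau\}$, whose absolute value is at most $\Lambda M|t-Q|$. So $\E|\varrho_{\hat q}-\rho|\le\Lambda M\|\hat q-Q\|^2$. In the binary case, put $\delta=\|\hat\mu-\mu\|_\infty$. Then $|\varrho_{\hat q}-\rho|$ is at most $2\Lambda\delta$ by \eqref{e:binerr}, and it vanishes unless $\mu$ is within $\delta$ of $\tau$ or $1-\tau$. So its mean is at most $8\Lambda M\delta^2$. Lemma \ref{l:lin}, its mirror image for the lower bound, and the central limit theorem now give the display in the theorem.

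\medskip
\noindent\textbf{Efficiency}. Consider the paths $\mathrm{d}P_t=(1+tg)\,\mathrm{d}P$ with $g$ bounded and $Pg=0$. Their scores $g$ form a linear space that is dense among the mean-zero functions in $L^2(P)$. Thus $\phi^+-\psi^+$ is the efficient influence function provided that
\begin{equation}\label{e:path}
\psi^+(P_t)=P_t\phi^++o(t)=\psi^++t\,\E[\phi^+g]+o(t).
\end{equation}
An estimator that is asymptotically linear in the efficient influence function is regular and attains the efficiency bound \citep[Lemma 25.23]{vdV}. So \eqref{e:path} and its mirror image are all we need.

Mark quantities computed under $P_t$ with a subscript $t$; in particular $Q_t$ satisfies \eqref{e:Q} under $P_t$. For small $|t|$, the law $P_t$ satisfies Condition \ref{c:prim} with $\epsilon/2$, and $|w_t-w|\le C|t|$. The conditional law of $S$ under $P_t$ has a density within $C|t|$ of one relative to that under $P$. Apply Proposition \ref{p:bias} under $P_t$, with $(w,Q,\rho)$ in the role of the estimates:
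\[
P_t\phi^+=\Psi_t(Q)+\E_t[(w-w_t)(\varrho_{t,Q}-\rho)]=\Psi_t(Q)+O(t^2).
\]
By Proposition \ref{p:id}, $Q_t$ minimizes $\Psi_t$ and $Q$ minimizes $\Psi$. The usual envelope comparison gives
\begin{align*}
0\le\Psi_t(Q)-\psi^+(P_t)&\le(\Psi_t-\Psi)(Q)-(\Psi_t-\Psi)(Q_t)\\
&=\E\big[\{(1+tg)w_t-w\}\{T(S,Q)-T(S,Q_t)\}\big]\le C|t|\,\E|Q_t-Q|.
\end{align*}
Under Condition \ref{c:dens} the quantile $Q$ is almost surely unique; in the binary case this is because $\mu\notin\{\tau,1-\tau\}$ almost surely. The conditional distribution functions converge uniformly as $t\to0$, so $Q_t\to Q$ almost surely. Also $Q_t^2\le C\,\E[S^2\mid X,Z]$ by \eqref{e:Qbound} under $P_t$. Dominated convergence gives $\E|Q_t-Q|\to0$, which proves \eqref{e:path}.
\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}

\begin{proof}
Coverage follows from Theorem \ref{t:eff}, Lemma \ref{l:lin} and Slutsky's theorem. For power we use \citet[25.44 and 25.45]{vdV}. Suppose a functional vanishes at $P$ and has efficient influence function $\tilde\phi$ with variance $v>0$. Along $P_{h/\sqrt n}$ with $h>0$ and $\E[\tilde\phi g]>0$, level-$\alpha$ tests of its nonpositivity have limiting power at most $1-\Phi(z_{1-\alpha}-h\E[\tilde\phi g]/\sqrt v)$. The Wald test built from an efficient estimator and a consistent estimate of $v$ attains this limit. Theorem \ref{t:eff} and Lemma \ref{l:lin} supply these hypotheses.
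\end{proof}

\subsection{Proof of Theorem \ref{t:valid}}

\begin{proof}
By \eqref{e:three} and the product rate, using \eqref{e:binerr} in the binary case, each $R_k$ is $o_P(n^{-1/2})$. Each $B_k$ is nonnegative. Lemma \ref{l:lin} therefore gives
\[
\sqrt n\,(\hat\psi^++z_{1-\alpha}\hat\sigma_+-\psi^+)\ge\sqrt n\,(\P_n-P)\bar\phi+z_{1-\alpha}\sqrt v+o_P(1).
\]
The right side converges in law to $N(z_{1-\alpha}\sqrt v,\,v)$, which is nonnegative with probability $1-\alpha$.
\end{proof}

\end{document}
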